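# A Short Proof of Local Convergence for Multiplier Methods with Approximate Minimization

Claude

*Autonomous unpublished manuscript*

**I. Introduction.** Bertsekas [2] studied the Hestenes–Powell multiplier method when the intermediate minimizations are only asymptotically exact. Nguyen Dinh Hoa [1, Proposition 3.1] treated an arbitrary update formula that is continuous near the solution. His theorem states that if the exact method is locally Q-linearly convergent, then the approximate method is locally convergent, provided that the minimization errors are small and tend to zero. His proof bounds the iterates by a geometric series and then excludes every unwanted limit point by a separate estimate.

The shortest earlier argument known to us is the one for perturbed contractions, which goes back to Ostrowski [3] (see [4, §12.2]). One splits the error by the triangle inequality to obtain a recursion $a_{k+1}\leqslant\alpha a_k+\varepsilon_k$, controls $\varepsilon_k$ by uniform continuity, and then sums the recursion or takes upper limits in it. Cunis and Kolmanovsky [5] use a recursion of the same kind for the augmented Lagrangian method under Lipschitz assumptions.

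In this note we prove the theorem of [1] without an error splitting, a modulus of continuity, a scalar recursion or a contraction constant. The limit point farthest from the optimal multiplier is the image of a limit point under one exact step. An exact step brings every nonoptimal multiplier strictly closer, so the farthest limit point is optimal.

The ideas used are classical. Invariance of limit sets is familiar from Markus [6] and LaSalle [7], and the replacement of a contraction constant by compactness from Edelstein [8]. Related results on vanishing perturbations were given by Jachymski [9], Chen [10] and, in continuous time, Sontag [11]. Our contribution is the shorter proof, and we claim no new stability principle. Rates of convergence of the approximate method are not considered.

**II. The multiplier method.** Let $f\colon R^n\to R$ and $g\colon R^n\to R^m$. The problem of minimizing $f(x)$ subject to $g(x)=0$ has the augmented Lagrangian

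$$L(x,u,C)=f(x)+u^Tg(x)+\frac C2\,g(x)^Tg(x).$$

We work in the setting of [1]. The point $x^*$ is a nonsingular solution with Lagrange multiplier $u^*$, the functions $f,g$ are twice continuously differentiable near $x^*$, and $C$ is fixed so that $\nabla^2_{xx}L(x^*,u^*,C)$ is positive definite. For $u$ near $u^*$, the implicit function theorem applied to $\nabla_xL=0$ defines the local minimizer $x(u)$ of $L(\cdot,u,C)$. We shall use only that $x(u)$ is continuous and $x(u^*)=x^*$.

DEFINITION 2.1. An *update formula* at $(x^*,u^*)$ is an $R^m$-valued function $U(x,u,C)$ with $U(x^*,u^*,C)=u^*$. The *exact method* is the iteration of the map

$$T(u)=U(x(u),u,C),$$

for which $T(u^*)=u^*$. The *approximate method* is

$$\text{(1)}\qquad u^{k+1}=U(x^k,u^k,C),\qquad x^k=x(u^k)+e^k,$$

where $e^k$ is the error of the $k$-th minimization.

DEFINITION 2.2. The exact method is *locally Q-linearly convergent* if there is $\alpha<1$ such that

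$$\text{(2)}\qquad \|T(u)-u^*\|\leqslant\alpha\|u-u^*\|\quad\text{for all } u \text{ near } u^*.$$

This is the form of the hypothesis used in [1, formula (23)]. Weaker readings of the term are settled in Remarks 3.2 and 3.3. We need only the following consequence of (2):

$$\text{(3)}\qquad \|T(u)-u^*\|<\|u-u^*\|\quad\text{for all } u\neq u^* \text{ near } u^*.$$

**III. Convergence with approximate minimization.**

PROPOSITION 3.1. *Let the update formula $U$ be continuous in a neighborhood of $(x^*,u^*)$. Suppose that the exact method is locally Q-linearly convergent, or merely that* (3) *holds. Then there are $\delta_1,\delta_2>0$ such that the iteration* (1) *is well defined and $u^k\to u^*$ whenever*

$$\|u^0-u^*\|\leqslant\delta_1,\qquad \|e^k\|\leqslant\delta_2\ \text{ for all } k,\qquad e^k\to0.$$

Proof. The map $G(u,e)=U(x(u)+e,u,C)$ is continuous on an open neighborhood $D$ of $(u^*,0)$. We have $u^{k+1}=G(u^k,e^k)$ and $G(u,0)=T(u)$. Choose a closed ball $B$ about $u^*$, of radius $\delta_1>0$, such that $B\times\{0\}\subset D$ and (3) holds on $B$. The open set

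$$\{(u,e)\in D:\ \|G(u,e)-u^*\|<\delta_1\}$$

contains the compact set $B\times\{0\}$, so it contains $B\times\{e:\|e\|\leqslant\delta_2\}$ for some $\delta_2>0$. Hence every $u^k$ lies in $B$.

Let $d=\limsup\|u^k-u^*\|$. Choose indices $k$ along which $\|u^{k+1}-u^*\|\to d$ and $u^k$ converges, say to $v\in B$. Along these indices $u^{k+1}=G(u^k,e^k)\to T(v)$, and therefore

$$\|T(v)-u^*\|=d\geqslant\|v-u^*\|.$$

By (3), $v=u^*$. Thus $d=\|T(u^*)-u^*\|=0$. ∎

It follows also that $x^k=x(u^k)+e^k\to x^*$.

This completes the proof of the theorem of [1]. The two remarks below concern only the meaning of its hypothesis. Q-linear convergence can also be defined through the asymptotic error ratio of each exact sequence, and that condition does not imply (2). Under this reading the theorem remains true, with the same proof, if local convergence includes the requirement that sequences starting near $u^*$ stay near it. Without that requirement it is false.

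REMARK 3.2. *Proposition* 3.1 *remains true if* (3) *is replaced by the following two conditions: exact sequences starting near $u^*$ converge to $u^*$, and for every $\varepsilon>0$ those starting in some open neighborhood $W_\varepsilon$ of $u^*$ stay within $\varepsilon$ of $u^*$.*

Proof. We change the measure of distance, using a standard construction of a Lyapunov function (cf. Massera [12]). Take a closed ball $N$ about $u^*$ so small that the exact sequences starting in $N$ converge to $u^*$ and stay in an open set where $T$ is continuous. Each of them enters $W_\varepsilon$ at some step, and those starting nearby are in $W_\varepsilon$ at the same step. By compactness, $T^k\to u^*$ uniformly on $N$. Hence

$$V(u)=\max_{k\geqslant0}\,(2-2^{-k})\,\|T^k(u)-u^*\|$$

is continuous on $N$, with $V(u^*)=0$ and $V(u)\geqslant\|u-u^*\|$. The maximum is attained and the weights increase strictly, so $V(T(u))<V(u)$ for $u\neq u^*$ near $u^*$.

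Shrink $D$ so that $G(D)\subset N$. For small $r>0$, the proof of Proposition 3.1 now applies with $V$ in place of $\|\cdot-u^*\|$, with $r$ in place of $\delta_1$, and with the compact set $B=\{u\in N:V(u)\leqslant r\}$. Finally, take for $\delta_1$ the radius of a closed ball about $u^*$ contained in $B$. ∎

REMARK 3.3. *The second condition of Remark* 3.2 *cannot be omitted, even if every nonconstant exact sequence converges with asymptotic error ratio $1/2$.*

Proof. Let $n=m=1$, $f(x)=x^2/2$ and $g(x)=x$. Then $x^*=u^*=0$ and $x(u)=-u/(1+C)$. Define $U(x,u,C)=T(u)+x-x(u)$, where

$$T(u)=\begin{cases}u/2,&u\leqslant0,\\ 2u,&0<u\leqslant1,\\ -1,&u>1.\end{cases}$$

This update is continuous near $(0,0)$, and (1) reads $u^{k+1}=T(u^k)+e^k$. Every nonzero exact sequence becomes negative and is then halved at each step.

Given $\delta_1,\delta_2>0$, start at $u^0=-\delta_1$ and do the following for $j=1,2,\ldots$ in turn. Take exact steps until $-\delta_2/j<u^k<0$. Take one step with $e^k=-u^k$, which gives $u^{k+1}>0$. Then take exact steps until the iterate equals $-1$. The errors are bounded by $\delta_2$ and tend to zero, but $u^k=-1$ infinitely often. ∎
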